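# How Well Can a GCN Predict Change? Sharp Limits in Dynamic Node Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic homophily, the probability that a node's next label matches a neighbor's current label, has been used to explain the performance of graph convolutional networks (GCNs) one timestep at a time. However, every label vector is first a target and then an input, so timesteps constrain one another. We ask how well a linear GCN can keep predicting labels that keep changing, under the most favorable label process. On a fixed undirected graph, dynamic homophily among changing nodes averages to exactly 1/2. We turn this identity into a ceiling on the AUROC at label changes and prove that the ceiling is asymptotically sharp. With $l$ layers and feature noise $\sigma$, the least possible AUROC error on $d$-regular graphs is
$$(1+o(1))\,\sigma\sqrt{\frac{l\,\mathrm{Cat}_l\log d}{2d^l}}\qquad(d\to\infty),$$
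where $\mathrm{Cat}_l$ is the Catalan number. For constant labels the error can be exponentially small in $d$. We also bound the ordinary all-node AUROC, with the optimal order for odd $l$. Averaging layers with fixed nonnegative weights does not raise the ceiling, but every nonconstant periodic schedule of depths removes it.

## 1 INTRODUCTION

Homophily is a standard explanation for when message passing helps node classification (Zhu et al., 2020). Ito, Koutra and Wiens (2025) extended it to forecasting. Their *dynamic homophily* compares a node's next label with its neighbors' current labels, and they found that it tracks the AUROC of GCNs across time. They suggested using intermediate layers, since different depths suit different timesteps.

That analysis treats each timestep as a separate problem. Any single timestep can be made easy by letting the next labels be whatever the GCN predicts from the current ones. If this is repeated, however, the labels eventually freeze or alternate (Goles and Olivos, 1980). Continued change therefore requires prediction errors, which raises a question:

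> *Over all graphs and all label processes, what is the best AUROC that a GCN can sustain while the labels keep changing?*

We answer it in the linear Gaussian model of Ito et al., with no assumption on how labels evolve. Our contributions are the following.

- **A Ceiling for Every Label Process.** We bound the AUROC at label changes for every time-invariant linear filter, with explicit corrections for finite horizons and changing edges.
- **Matching Constructions.** We find the optimal error on regular graphs, with the exact constant for growing degree and within a factor of four for growing depth. For odd depth we also find the optimal order for the usual per-timestep AUROC.
- **Mixing Layers Versus Switching Layers.** A fixed average of layers obeys the ceiling of its deepest layer. Switching between depths permits exponentially small error while the labels run an arbitrary Boolean computation.

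## 2 PRELIMINARIES

This section fixes notation, recalls linear GCNs and dynamic homophily, and defines performance at label changes.

### 2.1 Notation

Let $G_0,\dots,G_T$ be simple undirected graphs on a common set of $n$ nodes, with adjacency matrices $\mathbf A_t$. The labels are $y_0,\dots,y_{T+1}\in\{\pm1\}^n$. Node $i$ has *weight* $w_t(i)=d_t(i)+1$, its degree including a self-loop. We put $\mathrm{vol}=\max_t\sum_iw_t(i)$ and let $R$ be the total number of edge insertions and deletions between consecutive snapshots. On $d$-regular graphs we write $k=d+1$. The standard normal distribution function is $\Phi$.

### 2.2 Linear GCNs and Dynamic Homophily

Mean aggregation is the matrix $P_t=\mathrm{diag}(w_t)^{-1}(\mathbf A_t+I)$. A *filter of depth $l\ge1$* is $K_t=\sum_{r=0}^lc_rP_t^r$, where the coefficients do not depend on $t$ and $\sum_r|c_r|=1$. The $l$-layer linear GCN is $K_t=P_t^l$. A *layer average* is a filter with $c_0=0$ and all $c_r\ge0$.

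Given features $x_t$, the scores $f_t=K_tx_t$ are used to predict $y_{t+1}$. We write $\mathrm{AUC}_t$ for their expected AUROC over all nodes. Ties always count one half.

Let $h_t$ be the probability that $y_{t+1}(i)=y_t(j)$, for a uniformly random ordered pair $(i,j)$ with $j$ equal or adjacent to $i$ in $G_t$. Conditioning on $y_{t+1}(i)=\pm1$ gives the levels $h_t^\pm$ of Ito et al. When the two future classes have equal weight, $h_t$ is their dynamic homophily $h_t^D$.

### 2.3 Problem Setting: Predicting Label Changes

For $1\le t\le T$, call $(t,i)$ a *change* if $y_{t+1}(i)\ne y_{t-1}(i)$. It is a *rise* if $y_{t+1}(i)=+1$ and a *fall* otherwise. An isolated flip of a label produces two changes, scored just before and just after the flip. Strict alternation produces none. It has to be excluded, since one layer easily predicts the two sides of a bipartite graph swapping labels.

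Let $N_+$ and $N_-$ be the total weights of rises and falls, both assumed positive. The *turnover* $\tau_t$ is the fraction of weight that changes at time $t$. Let $h_t^{\rm ch}$ be $h_t$ conditioned on $(t,i)$ being a change.

**Definition 2.1 (Change AUROC).** Draw a rise $(t,i)$ and a fall $(t',j)$ independently, each with probability proportional to its weight. Then
$$\mathrm{AUC}^{\rm ch}=\mathbb P\big(f_t(i)>f_{t'}(j)\big).$$

This is the AUROC of the next-label predictions, pooled over time and restricted to changes. On regular graphs the sampling is uniform.

## 3 THEORETICAL ANALYSIS

We begin with a balance law that links consecutive timesteps. We then derive the ceiling, show that it is sharp, and transfer it to the per-timestep AUROC. Last, we show how to escape it.

### 3.1 Setup

**Assumptions.** The graphs and labels are arbitrary. The features are $x_t(i)=y_t(i)+\sigma\xi_t(i)$, where the $\xi_t(i)$ are independent standard normals, independent of the graphs and labels. This is the model of Ito et al. with constant signal and noise levels. The constant $\sigma>0$ is fixed in all asymptotic statements.

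The mean score is $s_t=K_ty_t\in[-1,1]^n$. Let $\bar s_+$ and $\bar s_-$ be its weighted averages over rises and over falls.

**Lemma 3.1 (Balance).** *(a) If the graph is fixed, then*
$$h_t-h_{t-1}=\tau_t\,(2h_t^{\rm ch}-1).$$
*(b) For every dynamic graph and every filter of depth $l$,*
$$|\bar s_+-\bar s_-|\le\frac{3\,\mathrm{vol}+(2l+1)R}{N_+}.$$

The proof is in Appendix A.1. Part (a) is the classical energy computation for threshold networks (Goles et al., 1985), with dynamic homophily as the energy. A change that agrees with its neighborhood raises $h_t$, and $h_t$ cannot exceed one. Hence the turnover-weighted average of $h_t^{\rm ch}$ is within $1/(2\sum_t\tau_t)$ of $1/2$. By part (b), rises and falls on a fixed graph have the same long-run mean score at every depth.

### 3.2 Main Results

Equal means do not force an AUROC of $1/2$. A few changes with large wrong scores can balance many changes with small correct scores. Feature noise limits how small those correct scores can be.

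**Theorem 3.2 (Ceiling).** *Suppose every row of every $K_t$ has squared Euclidean norm in $[v_-,v_+]$, where $v_->0$. Then*
$$\mathrm{AUC}^{\rm ch}\le\Gamma+\frac{5\,\mathrm{vol}+(2l+1)R}{2N_+},\qquad
\Gamma=\max_{0\le x\le2}\frac{2\,\Phi\big(\frac{x}{\sigma\sqrt{2v_-}}\big)+x\,\Phi\big(\frac{-2}{\sigma\sqrt{2v_+}}\big)}{2+x}<1 .$$
*For layer averages of depth $l$ on $d$-regular graphs, one may take $v_-=p_{2l}$ and $v_+=1/k$. Here $p_r$ is the diagonal entry of $P^r$ on the infinite $d$-regular tree.*

The proof is in Appendix A.2. We write $\Gamma_{d,l}$ for the ceiling in the regular case. The correction term vanishes once nodes change many times and edges change rarely. For one layer, it cancels the gap $1-\Gamma_{d,1}$ only if there are $\Omega(\sqrt{d\log d})$ edge edits per rise.

For a GCN of even depth, the theorem also holds with changes defined by $y_{t+1}(i)\neq y_t(i)$.

Our central result is that the ceiling is attained asymptotically. For the $l$-layer GCN, let $\varepsilon(d,l)$ be the infimum of $\liminf_{T\to\infty}(1-\mathrm{AUC}^{\rm ch})$ over all fixed finite $d$-regular graphs and all label sequences with infinitely many changes. Put
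$$\eta=\sigma\sqrt{p_{2l}},\qquad\lambda=\eta\sqrt{\log(1/\eta)}.$$

**Theorem 3.3 (Optimal error).** *(a) For fixed $l$ and $d\to\infty$,*
$$\varepsilon(d,l)\sim1-\Gamma_{d,l}\sim\lambda\sim\sigma\sqrt{\frac{l\,\mathrm{Cat}_l\log d}{2d^l}},\qquad \mathrm{Cat}_l=\frac1{l+1}\binom{2l}{l}.$$
*(b) For $d\ge2$ and $d+l\to\infty$ in any manner,*
$$\left(\tfrac12-o(1)\right)\lambda\le\varepsilon(d,l)\le(2+o(1))\lambda .$$

The proof is in Appendix A.3. In the extremal processes, a fraction of about $\lambda$ of the moving nodes are *leaders*, which change regardless of their surroundings. The others are *followers*, which change with a margin just above the noise. The difficulty is that followers influence one another far more than the leaders influence them, and this interaction must be cancelled almost exactly.

For fixed $d\ge3$ it is known that $p_{2l}=\Theta(\rho^{2l}l^{-3/2})$ with $\rho=(1+2\sqrt{d-1})/(d+1)$ (Kesten, 1959; Sawyer, 1978). Part (b) then gives $\varepsilon(d,l)=\Theta(\rho^l\,l^{-1/4})$ as $l\to\infty$.

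We next turn to the metric that Ito et al. analyze.

**Theorem 3.4 (Per-timestep AUROC).** *(a) Consider a layer average of depth $l$ on a fixed $d$-regular graph whose two classes have constant, nonzero sizes. With $\tau=\frac1T\sum_{t=1}^T\tau_t$,*
$$\frac1T\sum_{t=1}^T(1-\mathrm{AUC}_t)\ge\left(\tau(1-\Gamma_{d,l})-\frac1T-\frac{2k^{2l}}n\right)_+^2 .$$
*(b) Fix an odd $l$, and let $k$ be a large multiple of 256. There are arbitrarily large $d$-regular graphs with equal class sizes and long-run turnover at least $1/7$ on which the $l$-layer GCN has $1-\mathrm{AUC}_t=O(\lambda^2)$ for every $t$.*

The proof is in Appendix A.5. For these depths and degrees, the best sustainable all-node error on large graphs with turnover at least $1/7$ is therefore $\Theta(d^{-l}\log d)$. In comparison, constant labels on two separate components give error at most $e^{-k/\sigma^2}$.

The balance law needs the filter to be constant in time. Our last result shows that varying only the depth is enough to break it. Here the scores are $f_t=P^{l_t}x_t$.

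**Theorem 3.5 (Switching depth).** *Fix $L\ge2$, $b\ge1$ and $l^*\in\{1,\dots,L\}$. There are an integer $k_0$ and a constant $c>0$, depending only on $L$ and $b$, with the following property.*

*Let $B$ be an $m\times m$ integer matrix with odd row sums and with absolute row and column sums at most $b$. Put $\Psi(u)=\mathrm{sgn}(Bu)$. For every multiple $k$ of $k_0$ there is a $(k-1)$-regular graph on which every $u_0\in\{\pm1\}^m$ and every schedule $l_0,l_1,\ldots\in\{1,\dots,L\}$ admit labels with equal class sizes such that:*

1. *$y_{t+1}(i)\,(P^{l_t}y_t)(i)\ge c$ for all $i$ and $t$. Consequently $\mathrm{AUC}^{\rm ch}$ and every $\mathrm{AUC}_t$ are at least $1-e^{-c^2k/\sigma^2}$.*
2. *At time $t$, $m$ designated nodes carry the labels $\Psi^{r_t}(u_0)$, where $r_t=\#\{1\le t'<t:\ l_{t'-1}=l^*\ne l_{t'}\}$.*

The proof is in Appendix A.6. With $B=-I$, the construction flips a fraction $1/(2L+2)$ of all nodes whenever $r_t$ increases. Every nonconstant periodic schedule thus sustains constant turnover with exponentially small error.

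The gate $\mathrm{sgn}(1-u_1-u_2)$ is NAND, and a coordinate that copies itself supplies the constant. Alternating between one and two layers can therefore track any synchronous NAND network of bounded fan-out.

## 4 NUMERICAL ILLUSTRATION

We ran no experiments. Table 1 evaluates the formula in Theorem 3.2, using
$$p_2=\frac1k,\qquad p_4=\frac{2d^2+5d+1}{k^4},\qquad p_6=\frac{5d^3+24d^2+2d+1}{k^6}.$$

**Table 1.** The ceiling $\Gamma_{d,l}$ for $\sigma=1$, rounded to two decimals.

| | $d=3$ | $d=10$ | $d=30$ | $d=100$ |
|---|---|---|---|---|
| $l=1$ | 0.62 | 0.71 | 0.79 | 0.86 |
| $l=2$ | 0.68 | 0.83 | 0.92 | 0.97 |
| $l=3$ | 0.71 | 0.90 | 0.97 | 0.99 |

With ten neighbors, one layer can exceed AUROC 0.99999 on constant labels. No label process on a fixed graph of that degree lets it sustain more than 0.71 at changes.

## 5 DISCUSSION AND CONCLUSION

We determined how accurately a linear GCN can predict recurring label changes in the best case. The results separate two ways of following the advice of Ito et al. to use intermediate layers. A fixed average keeps the ceiling, while a choice of layer that varies with time can remove it.

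The closest earlier theory concerns threshold dynamics. Goles and Olivos (1980) proved that symmetric threshold rules reach period at most two. Benjamini et al. (2016) used the associated energy to bound the number of changes per node. In those works the labels follow the rule exactly. Lemma 3.1 adapts their argument to arbitrary labels, and our contribution is the optimal error that results, together with the constructions attaining it. Update schedules are known to make symmetric networks computationally universal (Goles et al., 2016; Ríos Wilson and Theyssier, 2021). Theorem 3.5 obtains a similar effect with all nodes updating at once on one unweighted graph.

In graph learning, Baranwal et al. (2021) analyzed how convolution reduces feature noise in the static setting. Kim et al. (2026) observed that dynamic GNNs do markedly worse on nodes whose labels shift, and linked this to low homophily at those nodes. Their models are nonlinear and classify the current snapshot, so our theorems do not cover them. In the linear forecasting model, our results show that a limit of this kind holds for every label process.

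Our bounds require binary labels, undirected edges and recurring changes. They say nothing about an epidemic in which each node flips once. We have not determined the exact constant in Theorem 3.3(b), or whether Theorem 3.4(a) has the optimal order for even depth.

## A PROOFS OF MAIN RESULTS

We write $K(i,U)=\sum_{j\in U}K_{ij}$ and use two standard facts.

- Regular graphs and biregular bipartite graphs with prescribed degrees exist whenever the part sizes are large and even and the edge counts agree.
- Every finite graph has a finite cover of arbitrarily large girth. Passing to a cover preserves the number of neighbors each node has in each part of a partition.

### A.1 Balance (Lemma 3.1)

Let $M_t=\mathrm{diag}(w_t)K_t$. For $r\ge1$, give a walk $i_0,\dots,i_r$, with self-loops allowed, the mass $\prod_{0<j<r}w(i_j)^{-1}$. The entries of $\mathrm{diag}(w)P^r$ are the total masses of walks with given endpoints. Reversal preserves mass, so $M_t$ is symmetric. Its absolute entries sum to at most $\mathrm{vol}$.

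Now insert one edge. The total mass of walks is $\sum_iw(i)$, so it grows by 2. The walks that cross a given directed edge at a given step have mass 1, so the new walks have mass at most $2r$. Old walks can only lose mass, and hence lose at most $2r-2$ in total. The entries therefore change by at most $4r-2$ in total, or by 2 when $r=0$. Deletion is the reverse operation, so
$$\sum_t\sum_{i,j}|M_t(i,j)-M_{t-1}(i,j)|\le(4l-2)R .$$

Put $E_t=y_{t+1}^\top M_ty_t$. By symmetry,
$$E_t-E_{t-1}=(y_{t+1}-y_{t-1})^\top M_ty_t+y_{t-1}^\top(M_t-M_{t-1})y_t.\tag{1}$$
For a fixed graph and $K=P$, we have $E_t=(2h_t-1)\mathrm{vol}$, and the right side equals $2\tau_t(2h_t^{\rm ch}-1)\mathrm{vol}$. This proves (a).

In general, the first terms on the right of (1) sum to $2(N_+\bar s_+-N_-\bar s_-)$. Hence
$$|N_+\bar s_+-N_-\bar s_-|\le\mathrm{vol}+(2l-1)R.\tag{2}$$
Similarly, $F_t=(y_{t+1}+y_t)^\top w_t$ satisfies
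$$F_t-F_{t-1}=(y_{t+1}-y_{t-1})^\top w_t+(y_t+y_{t-1})^\top(w_t-w_{t-1}).$$
Summing gives $|N_+-N_-|\le2\,\mathrm{vol}+2R$. Part (b) follows from
$$N_+(\bar s_+-\bar s_-)=(N_+\bar s_+-N_-\bar s_-)+(N_--N_+)\bar s_- .\qquad\blacksquare$$

### A.2 The Ceiling (Theorem 3.2)

Put $\zeta=\Phi(-2/(\sigma\sqrt{2v_+}))$ and $g(D)=\Gamma+(\Gamma-\zeta)D/2$. Since $\zeta\le\frac12\le\Gamma$, the slope of $g$ lies in $[0,\frac12]$, and $g\ge0$ on $[-2,2]$. We claim that
$$\Phi\big(D/(\sigma\sqrt{2v})\big)\le g(D)\qquad\text{for }|D|\le2,\ v_-\le v\le v_+.\tag{3}$$
For $D\ge0$ the left side is largest at $v=v_-$, where (3) is a rearrangement of the definition of $\Gamma$. For $D\le0$ it is largest at $v=v_+$. There it is convex in $D$, and (3) holds at both $D=-2$ and $D=0$.

Let $D$ be the mean score of the sampled rise minus that of the sampled fall. If their times differ, their noises are independent, so they are ranked correctly with probability at most $g(D)$. Their times coincide with probability at most $\mathrm{vol}/N_+$. Since $g$ is affine and nonnegative,
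$$\mathrm{AUC}^{\rm ch}\le g(\bar s_+-\bar s_-)+\mathrm{vol}/N_+.$$
Lemma 3.1(b) completes the bound.

*Regular graphs.* A layer average is stochastic with entries at most $1/k$, which gives $v_+$. Its $i$th row has squared norm $\sum_{r,r'}c_rc_{r'}P^{r+r'}(i,i)$. Closed walks in the covering tree project to distinct closed walks in the graph, so $P^r(i,i)\ge p_r$.

It remains to show that $p_r$ is nonincreasing. If $\phi$ is a nonincreasing function of the distance from the root of the tree, then so is $P\phi$. This is immediate away from the root, and $P\phi(0)-P\phi(1)=(d-1)(\phi(1)-\phi(2))/k\ge0$. Also $P\phi(0)\le\phi(0)$. Starting from the indicator of the root gives $p_{r+1}\le p_r$.

*One-step changes at even depth.* Here $M_t$ is positive semidefinite, so
$$2(y_{t+1}-y_t)^\top M_ty_t\le y_{t+1}^\top M_ty_{t+1}-y_t^\top M_ty_t.$$
Summing gives $N_+\bar s_+-N_-\bar s_-\le\frac12(\mathrm{vol}+(2l-1)R)$. Summing $(y_{t+1}-y_t)^\top w_t$ gives $|N_+-N_-|\le\mathrm{vol}+R$. The upper bound on $\bar s_+-\bar s_-$ follows as before, and the argument above uses only that bound. $\blacksquare$

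### A.3 Optimal Error at Changes (Theorem 3.3)

Write $K=P^l$ and $v=p_{2l}$. We have $v\le1/k$, and $v\to0$ as $l\to\infty$ for each $d\ge2$. In both regimes, therefore, $\eta\to0$, and both $\eta$ and $\sqrt v$ are $o(\lambda)$.

For fixed $l$, a closed tree walk of length $2l$ without loops is a Dyck path with $d$ or $d-1$ choices at each outward step. There are only $O(d^{l-1})$ closed walks with loops. Thus $v\sim\mathrm{Cat}_l\,d^{-l}$, which gives the formula for $\lambda$.

Fix $\delta\in(0,\frac12)$. It tends to zero at the end.

**Lower bounds.** We have
$$\varepsilon(d,l)\ge1-\Gamma_{d,l}=\min_{0\le x\le2}\frac{2\Phi(-x/(\sqrt2\eta))+(1-\zeta)x}{2+x}.$$
For $x\le2(1-\delta)\lambda$, the Gaussian term is at least $\eta^{(1-\delta)^2+o(1)}$, which is much larger than $\lambda$. For larger $x$, the ratio is at least $(1-\zeta)(1-\delta-o(1))\lambda$. Finally, $\zeta=\Phi(-\sqrt{2k}/\sigma)$ is at most $\frac12$ and tends to zero as $d\to\infty$.

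**A common schedule.** Both constructions specify a set $\mathcal L$ of leaders and a totally ordered set $\mathcal F$ of followers. All other labels are frozen. Leaders and followers start positive and repeat four phases:

1. The leaders fall.
2. The followers fall in increasing order.
3. The leaders rise.
4. The followers rise in decreasing order.

One node flips at a time, with an idle step between flips. At either flip of a follower $i$, the other negative followers are exactly those preceding $i$.

Call $\sum_{j\ne i}K_{ij}y(j)$ the *field* at a flip of $i$. The flip produces two changes, whose mean scores differ from the field by $K_{ii}$. If row $i$ has squared norm $v$, then $K_{ii}\le\sqrt v$.

As $T\to\infty$, the nodes of the sampled rise and fall become uniform on $\mathcal L\cup\mathcal F$, and their times differ with probability tending to one. If both rows have squared norm $v$, then
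$$D\ge2\lambda\quad\Longrightarrow\quad\mathbb P(\text{misranking})\le\Phi\big(-\sqrt{2\log(1/\eta)}\big)\le\eta.\tag{4}$$

**Upper bound in (a).** Let $a=\lceil k((1+\delta)\lambda)^{1/l}\rceil$. Then $a\to\infty$ and $a=o(d)$, so $q=(a/k)^l\sim(1+\delta)\lambda$.

Build a $d$-regular graph with levels $V_0,\dots,V_{2l}$ as follows.

- A node of $V_j$ has $a$ neighbors in $V_{j-1}$ if $1\le j\le l$, and one such neighbor if $j>l$.
- All its other neighbors lie in $V_{j+1}$, or inside $V_{2l}$ if $j=2l$.
- The level $V_l$ is split into $\mathcal F$ and $Z$, and each node of $V_{l-1}$ has exactly $\lceil\delta d\rceil$ neighbors in $Z$.

Pass to a cover of girth greater than $2l$, so that every row of $K$ has squared norm $v$ and $K_{ii}=p_l$. Put $\mathcal L=V_0$ and order $\mathcal F$ arbitrarily. Counting edges gives $|\mathcal L|/|\mathcal F|\sim q/(1-\delta)$.

For a follower $i$ we have $K(i,\mathcal L)=q$. The number $\theta=K(i,V_l)$ is the same for all followers. It is at most $l(a+1)/k=o(1)$, since a walk that ends in $V_l$ must take a step that is not outward. For a leader $i$ we have $K(i,Z)=\delta+o(1)$.

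Each follower $i$ has $(d-a)(d-1)^{l-1}\sim k^l$ descendants in $V_{2l}$. Each descendant has weight exactly $k^{-l}$ in row $i$ and weight zero in the row of every other follower. Freeze exactly
$$k^l\,K\big(i,\{j\in\mathcal F:j\succeq i\}\big)$$
of them at $-1$. This is an integer and is at most $\theta k^l$, so there are enough descendants. Freeze $Z$ at $-1$, and freeze all remaining nodes outside $\mathcal L\cup\mathcal F$ at $+1$.

When a follower $i$ flips, the set $Z$, the preceding followers and the negative descendants together have weight exactly $\theta$ in row $i$. The fields are therefore as follows.

| Flip | Field |
|---|---|
| follower rises | $1-p_l-2\theta$ |
| follower falls | $1-p_l-2\theta-2q$ |
| leader falls | at most $1-2\delta+o(1)$ |

For large $d$, every pair whose rise belongs to a follower has $D\ge2q-2\sqrt v\ge2\lambda$. By (4),
$$\varepsilon(d,l)\le\frac{|\mathcal L|}{|\mathcal F|}+\eta=\left(\frac{1+\delta}{1-\delta}+o(1)\right)\lambda.$$

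**Upper bound in (b).** We construct an order in which every node has almost exactly half of its row weight before it.

Let $\mathcal N$ be a free nilpotent group on generators $a_1,\dots,a_d$. For a large enough nilpotency class, no nontrivial reduced word of length at most $2l$ is trivial in $\mathcal N$. The group is torsion-free (see Magnus et al., 1966, for both facts). Torsion-free nilpotent groups are amenable and admit a total order invariant under left and right multiplication (see Deroin et al., 2014).

Form a graph on $\mathcal N\times\{0,1\}$ by joining $(x,0)$ to each $(xa_r,1)$. It is $d$-regular with girth greater than $2l$. The matrix $K$ is symmetric and invariant under left multiplication.

Put $\kappa(u)=K((1,0),(u,1))$ and let $z$ be a median of this finitely supported measure, so that
$$|\kappa\{u>z\}-\kappa\{u<z\}|\le\kappa(z)\le\sqrt v.$$
Order the nodes by placing $(x,0)$ at $xz$ and $(x,1)$ at $x$, breaking ties by side.

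Consider a node $i$ with group coordinate $x$. On its own side, the nodes with coordinates $xu$ and $xu^{-1}$ have equal weight in row $i$, and for $u\neq1$ exactly one of them precedes $i$. Across sides, the order of $(x,0)$ and $(xu,1)$ is that of $z$ and $u$. Every node has exactly one such partner for each $u$. Hence
$$\Delta_i=K(i,\{j\succ i\})-K(i,\{j\prec i\})\quad\text{satisfies}\quad|\Delta_i|\le\sqrt v .$$

By amenability there is a finite set $U$ in which all but a fraction $\lambda^2$ of the nodes are *interior*, meaning that their $l$-ball lies in $U$. Complete the graph induced on $U$ to a finite $d$-regular graph, by repeatedly taking two copies and joining corresponding nodes of deficient degree. The rows of interior nodes do not change. Freeze the nodes outside $U$.

Make each node of $U$ a leader independently with probability $q=(1+3\delta)\lambda$, and a follower otherwise. Put
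$$Y_i^-=2K(i,\{j\in\mathcal L:j\prec i\}),\qquad Y_i^+=2K(i,\{j\in\mathcal L:j\succ i\}).$$
An interior follower rises with field $\Delta_i+Y_i^-$ and falls with field $\Delta_i-Y_i^+$.

For interior $i$, each $Y_i^\pm$ has mean $q(1+O(\sqrt v))$ and variance at most $4qv$. By Chebyshev's inequality, it is below $(1+\delta)\lambda$ with probability at most $4qv/(\delta\lambda)^2=o(\lambda)$.

Call $i$ *good* if it is an interior follower and both $Y_i^\pm\ge(1+\delta)\lambda$. For some choice of $\mathcal L$, all but a fraction $q+o(\lambda)$ of $U$ is good. A rise and a fall at good nodes have $D\ge2(1+\delta)\lambda-4\sqrt v\ge2\lambda$. By (4), $\varepsilon(d,l)\le2q+o(\lambda)$.

Letting $\delta\to0$ proves both parts. $\blacksquare$

### A.4 Realizing Signed Matrices by Mean Aggregation

The remaining constructions encode signs by doubling nodes, as in the 2-lifts of Bilu and Linial (2006).

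**Lemma A.1.** *Let $\mathcal I$ be a finite set with positive rational masses $\nu_x$. Let $S,S'$ be matrices on $\mathcal I$ such that $\mathrm{diag}(\nu)S$ and $\mathrm{diag}(\nu)S'$ are symmetric and*
$$r_x=1-\sum_{x'}(|S_{xx'}|+|S'_{xx'}|)>0\quad\text{for all }x.$$
*Suppose $k/4$, $kS/4$ and $kS'/4$ are integral. Then there are $(k-1)$-regular graphs of arbitrarily large size and girth, partitioned into cells $(x,\alpha,\beta)\in\mathcal I\times\{\pm1\}^2$ of sizes proportional to $\nu_x$, on which*
$$P^l(\alpha\phi+\beta\psi)=\alpha\,S^l\phi+\beta\,(S')^l\psi\qquad\text{for all }l\text{ and all }\phi,\psi\in\mathbb R^{\mathcal I}.$$

*Proof.* Define the transition probability from $(x,\alpha,\beta)$ to $(x',\alpha',\beta')$ by
$$\Pi=\tfrac14\left(|S_{xx'}|+\alpha\alpha'S_{xx'}+|S'_{xx'}|+\beta\beta'S'_{xx'}+r_x\mathbf 1_{x=x'}\right).$$
This matrix is stochastic and reversible with respect to $\nu$. Moreover, $k\Pi$ is integral with positive diagonal.

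Join distinct cells by biregular graphs with degrees given by $k\Pi$. Inside each cell place a regular graph whose degree is one less than the diagonal entry, since the self-loop supplies the remaining unit. Then pass to a cover. On functions constant on cells, $P$ acts as $\Pi$. Summing over $\alpha',\beta'$ gives the formula for $l=1$, and hence for all $l$. $\blacksquare$

Below, each type $x$ carries the label $\pm\alpha$ or $\pm\beta$ at each time, so the classes have equal size. The *margin* of node $i$ is $y_{t+1}(i)s_t(i)$. Rows of $P^l$ are nonnegative, so the variance of a difference of two scores is at most the sum of their variances.

### A.5 Per-Timestep AUROC (Theorem 3.4)

**(a)** Since class sizes are constant, there are $\tau_tn/2$ rises and as many falls at time $t$. Over the rise–fall pairs at that time, let $e_t\in[0,1]$ be the average misranking probability and $D_t$ the average difference in mean score. Set both to zero if $\tau_t=0$.

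Nodes at distance greater than $2l$ have independent noise, and a $2l$-ball has at most $k^{2l}$ nodes. Inequality (3) therefore gives
$$\tau_te_t\ge\tau_t(1-g(D_t))-2k^{2l}/n.$$
By (2) with $\mathrm{vol}=kn$ and $R=0$, we have $|\sum_t\tau_tD_t|\le2$. Thus
$$\frac1T\sum_t\tau_te_t\ge\tau(1-\Gamma_{d,l})-\frac1T-\frac{2k^{2l}}n.$$
There are at most $n^2/4$ positive–negative pairs, so $1-\mathrm{AUC}_t\ge\tau_t^2e_t\ge(\tau_te_t)^2$. Jensen's inequality finishes the proof.

**(b)** Let $q$ be the least positive multiple of $4/k$ with $q^l\ge4\lambda$. Since $k\lambda^{1/l}\to\infty$, we have $q^l\sim4\lambda$.

Take $\mathcal I=\{0,\dots,l,\mathsf a,\mathsf b\}$, with $\nu_j=(64q)^{l-j}$ and $\nu_{\mathsf a}=\nu_{\mathsf b}=1$. Put $S_{j,j+1}=1/64$ and $S_{j+1,j}=q$ for $0\le j<l$. Put $S'_{jj}=1/8$ for $0<j<l$. On the coordinates $(\mathsf b,l,\mathsf a)$, let $S'=J/8$, where
$$J=\begin{pmatrix}-2&1&0\\1&0&1\\0&1&2\end{pmatrix}.$$
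All other entries are zero. Apply Lemma A.1 with girth greater than $2l$.

We have $J^3=6J$. Since $l$ is odd, $J^l=6^{(l-1)/2}J$ and $(S^l)_{00}=0$. Also $(S^l)_{l0}=q^l$, and the absolute row sums of $S^l$ are at most $32^{-l}\le8^{-l}/4$.

Choose signs with $c_{t+2}=-c_t$ and assign labels as follows.

| Type | $0$ | $1,\dots,l-1,\mathsf a$ | $\mathsf b$ | $l$ |
|---|---|---|---|---|
| $t$ even | $\alpha c_t$ | $\beta$ | $\beta$ | $\alpha c_{t-1}$ |
| $t$ odd | $\alpha c_t$ | $\beta$ | $-\beta$ | $\beta$ |

For even $t$ we use $J(1,0,1)^\top=(-2,2,2)^\top$. Every type other than $0$ has margin at least $\frac34 8^{-l}$, and type $0$ has margin at least $-\frac14 8^{-l}$.

For odd $t$ we use $J(-1,1,1)^\top=(3,0,3)^\top$. Type $l$ has margin $q^l$, type $0$ has margin zero, and the others have margin at least $\frac348^{-l}$.

The mean score gap of a positive–negative pair is the sum of its two margins. For large $d$ it is thus at least $4\lambda$, unless both nodes have type $0$. A pair with such a gap is misranked with probability at most $\eta^4$. Pairs within type $0$ form a fraction at most $\nu_0^2=O(\lambda^2)$ of all positive–negative pairs.

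Finally, type $l$ contains a fraction $1/3-o(1)$ of the nodes and changes at every odd $t$. The long-run turnover is therefore at least $1/7$. $\blacksquare$

### A.6 Switching Depth (Theorem 3.5)

We keep a state $z=(u,u')\in\{\pm1\}^{2m}$. Define
$$X_{l^*}=\begin{pmatrix}(2b+1)I&2B^\top\\0&I\end{pmatrix},\qquad X_j=\begin{pmatrix}I&0\\2I&0\end{pmatrix}\quad(j\ne l^*).$$
Then
$$X_{l^*}X_{l^*}^\top z=\big((2b+1)^2u+4B^\top Bu+2B^\top u',\ 2Bu+u'\big),$$
$$X_jX_j^\top z=(u+2u',\ 2u+4u')\quad(j\ne l^*).$$
The entries of $Bu$ are odd, and $(2b+1)^2-4b^2-2b\ge1$. So every entry above has absolute value at least one. The sign vectors are $(u,\Psi(u))$ and $(u',u')$, respectively.

We now find one symmetric matrix whose $l$th power implements $X_lX_l^\top$ for every $l\le L$. Let $\mathcal I$ be a disjoint union of blocks $\mathcal I_0,\dots,\mathcal I_L$, each of size $2m$. Let $Q_j$ be the $|\mathcal I|\times2m$ matrix with $\gamma\delta^{j^2}X_j$ in the rows $\mathcal I_0$, the identity in the rows $\mathcal I_j$, and zeros elsewhere. Put
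$$\tilde S=\sum_{j=1}^L\delta^{-4j}Q_jQ_j^\top.$$

We measure errors by the maximum absolute row sum. All $X_j$ and $X_j^\top$ have norm at most $4b+1$, so the implied constants below do not depend on $m$ or on the particular $B$. Since $Q_j^\top Q_{j'}=\mathbf 1_{j=j'}I+O_\delta(\gamma^2)$, expanding the power gives
$$
\begin{aligned}
(\tilde S^l)_{\mathcal I_0\mathcal I_0}&=\gamma^2\sum_j\delta^{2j^2-4jl}X_jX_j^\top+O_\delta(\gamma^4)\\
&=\gamma^2\delta^{-2l^2}\left(X_lX_l^\top+O(\delta^2)+O_\delta(\gamma^2)\right).
\end{aligned}
$$
Choose a small positive rational $\delta$, and then a small positive rational $\gamma$, so that the two errors total at most $1/2$ for all $l\le L$. Choose a positive rational $\kappa$, depending only on $L$ and $b$, so that $S=\kappa\tilde S$ has norm at most $1/4$. The entries of $S$ have a common denominator depending only on $L$ and $b$. Let $k_0$ be eight times that denominator, and apply Lemma A.1 with $\nu\equiv1$ and $S'=I/2$.

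Set $z_0=(u_0,u_0)$ and $z_{t+1}=\mathrm{sgn}(X_{l_t}X_{l_t}^\top z_t)$. Label a type $x\in\mathcal I_0$ by $\alpha z_t(x)$ and every other type by $\beta$. At depth $l$, the types in $\mathcal I_0$ have margin at least $\frac12\kappa^l\gamma^2\delta^{-2l^2}$. The others have margin at least $2^{-l}-4^{-l}$. Let $c$ be the least of these numbers over $l\le L$.

Every positive–negative pair then has mean gap at least $2c$ and variance at most $2\sigma^2/k$, which proves the first claim.

A step of depth $l^*$ writes $\Psi(u)$ into $u'$ and leaves $u$ unchanged. Every other step copies $u'$ into $u$. So $u$ advances by $\Psi$ exactly when the schedule leaves $l^*$. Designating one node with $\alpha=+1$ for each coordinate of $u$ proves the second claim. $\blacksquare$
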